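# The Minimax Cost of Evaluating a High-Dimensional Surrogate-Derived Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A score defined through abundant surrogate labels is often evaluated against a scarce gold outcome in a shifted target population. Existing inference for this task requires the squared error of the fitted score to be small relative to the standard error. We determine how far this requirement can be relaxed when the score is logistic or probit in $d$ Gaussian covariates. For $m$ gold labels and $n\ge d$ surrogate labels, we find the minimax rate for the true-positive rate up to constants. If the calibration curve is Lipschitz and $m\le n$, the rate is $m^{-1/2}+d/(n\log m)$, so the requirement can be weakened by exactly one logarithm. For AUC, the parametric rate survives with $d$ proportional to $n$. For rougher calibration curves, the true-positive rate admits polynomial gains from higher-order correction. Under a lattice hardness assumption, no polynomial-time estimator realizes those gains.

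## 1 Introduction

Scores trained on inexpensive labels are commonly audited with a much smaller set of gold labels. Shi, Liu, and Zhou (2026), henceforth SLZ, formalize this audit with three independent samples: a gold-labeled source, a surrogate-labeled source, and an unlabeled target. They evaluate the population score $m_S^\star(x)=\mathbb E(S\mid X=x)$, which is itself unknown. Their intervals for the true-positive rate (TPR), false-positive rate (FPR), and area under the ROC curve (AUC) require the squared $L_2$ error of the fitted score to be negligible relative to the standard error (their Assumptions A.2 and A.4).

This condition is demanding in high dimensions. Write $m$ and $n$ for the numbers of gold and surrogate labels. A dense logistic score with $d$ coefficients is learned with squared error of order $d/n$. Precision $m^{-1/2}$ then calls for $n\gg d\sqrt m$. In the Chatbot Arena study of SLZ, $d=790$, $m=2{,}816$, and $n=3{,}590$. We ask whether the condition belongs to their first-order correction or to the problem.

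We take the target covariate law to be $\gamma=N(0,I_d)$, with known, bounded source-to-target density ratios. The score is $m_S^\star(x)=\Lambda(\beta\cdot x)$ for a logistic or probit link $\Lambda$. The gold regression $a(x)=\mathbb E(Y\mid X=x)$ is shared by the gold source and the target, and has no parametric form. At a fixed threshold $c\in(0,1)$, with $t_c=\Lambda^{-1}(c)$, the TPR is

$$
\tau=\frac{\theta}{p_1},\qquad \theta=\int a(x)\,\mathbb I\{\beta\cdot x\ge t_c\}\,d\gamma,\qquad p_1=\int a\,d\gamma .
$$

The model $\mathcal P_s$, $0\le s\le1$, requires the calibration curve $\bar a(z)=\mathbb E_\gamma\{a(X)\mid \beta\cdot X/|\beta|=z\}$ to be $s$-Hölder. The case $s=0$ imposes no smoothness. The case $s=1$ is the uniform counterpart of the score-density condition of SLZ (their Assumption A.1(c)).

Several literatures bear on this question. Chen and Gao (2025) give minimax rates for upper-contour integrals of a Hölder regression, in fixed dimension and with a known weight. For a known functional of smoothness $k$ of a $d$-dimensional mean, the worst-case rate is $n^{-1/2}+(d/n)^{k/2}$ (Koltchinskii and Zhilova 2021; see also Zhou, Li, and Zhang 2021). Logarithmic gains for nonsmooth functionals appear in Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). With Gaussian covariates, some smooth summaries of a generalized linear model can be estimated when its coefficients cannot (Kong and Valiant 2018; Chen, Liu, and Mukherjee 2024). Park and Lee (2026) study the realized error of a fitted logistic model, a different estimand. These results do not cover a hard threshold paired with an unknown weight that is observed through a second sample.

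**Technical challenge.** Gold labels may carry information about $\beta$, since the gold mechanism can be aligned with the unknown boundary. A lower bound must hide such an alignment from a statistician who uses both samples. A matching estimator must exploit it whenever it is detectable, although $a$ cannot be estimated uniformly consistently.

**Technical and practical novelty.** We obtain matching bounds for every $m\ge1$, $2\le d\le n$, and $s\in[0,1]$, including the logarithmic and iterated-logarithmic factors. They give the surrogate budget needed to match the precision available with a known score. The lower bound places an oscillation inside the posterior uncertainty left by the surrogate sample. The upper bound deconvolves the fitted index at two resolutions. Its key step shows that integration over the target replaces $d$ by $\sqrt d$ in the attainable resolution.

Several ingredients are borrowed. Band-limited bias removal follows Stefanski and Carroll (1990) and Zhou and Li (2019). We use the Poisson product estimator (see Beskos et al. 2006), the moment identity of Brillinger (1982), and a multiaccuracy constraint in the sense of Hébert-Johnson et al. (2018). The scale $d^{1/4}/\sqrt n$ is the detection boundary of dense regression (Ingster, Tsybakov, and Verzelen 2010). Periodic labels were used to prove hardness of agnostic halfspace learning by Diakonikolas, Kane, and Ren (2023).

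## 2 Method

Rejection sampling removes both shifts at a constant cost in sample size (Appendix B.1). We therefore describe the estimators for covariates drawn from $\gamma$. Constants $C,C_i,c_i$, and those implicit in $\asymp$ and $\gtrsim$, depend only on $c$, $\Lambda$, and the density-ratio bound.

**Population Identities.** Put $W=(2S-1)X$ and $u=\beta/|\beta|$. For a standard normal $Z$, let $\kappa_\lambda=\mathbb E[\{2\Lambda(\lambda Z)-1\}Z]$ and $\kappa=\kappa_{|\beta|}$. Then

$$
b:=\mathbb EW=\kappa u,\qquad \mathbb EWW^\top=I_d .
$$

The decision rule is $\mathbb I\{b\cdot x\ge t_*\}$, where $t_*=t_c\kappa/|\beta|$.

For a Poisson$(n)$ number of independent copies of $W$, define $\mathcal E(\xi)=\prod_j(1+i\xi\cdot W_j/n)$. The Poisson generating function gives

$$
\mathbb E\mathcal E(\xi)=e^{i\xi\cdot b},\qquad
\mathbb E\{\mathcal E(\xi)\mathcal E(\xi')\}=e^{i(\xi+\xi')\cdot b-\xi\cdot\xi'/n}. \tag{1}
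$$

Fix a smooth, real, even function $\psi$ supported in $[-1,1]$, with $\psi(0)=1$. Let $K(v)=(2\pi)^{-1}\int e^{i\omega v}\psi(\omega)\,d\omega$, and let $H_h(v)=\int_{-\infty}^{v/h}K$ be the associated smoothed step. For a fixed offset $t$, define the real-valued statistic

$$
\hat H_h(x)=\frac12+\frac1{2\pi}\int\frac{e^{-i\omega t}\mathcal E(\omega x)-1}{i\omega}\,\psi(h\omega)\,d\omega . \tag{2}
$$

By (1), its mean is $H_h(b\cdot x-t)$. Expanding $e^{-\xi\cdot\xi'/n}$ gives

$$
\operatorname{Cov}\{\hat H_h(x),\hat H_h(x')\}
=\sum_{k\ge1}\frac{(x\cdot x')^k}{n^kk!}H_h^{(k)}(b\cdot x-t)H_h^{(k)}(b\cdot x'-t). \tag{3}
$$

**Sample-Split Implementation.** Define

$$
L=\log\{e+\min(d,m)\},\qquad \ell=\log(e+L),\qquad
r=\sqrt{\frac d{nL}},\qquad r_0=\frac{d^{1/4}}{\sqrt n},
$$

and take bandwidths $h_1=C_1r$ and $h_0=C_0r_0$. Two surrogate blocks provide an estimate $t$ of $t_*$, and a third provides $\mathcal E$. With a gold block $\mathcal I_1$, set

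$$
\hat\theta_{\rm lin}=\frac1m\sum_{i\in\mathcal I_1}Y_i\hat H_{h_1}(X_i).
$$

Expanding the product in (2) writes $\hat H_h(x)$ as a linear combination of elementary symmetric polynomials in the numbers $x\cdot W_j$. Hence this estimator takes polynomial time.

A second gold block provides a function $\hat a$ whose integrals match those of $a$ on all plausible slabs adjoining the boundary (Appendix B.3). Writing $T_h(f)=\int f\hat H_h\,d\gamma$, set

$$
\hat\theta_{\rm cal}=\hat\theta_{\rm lin}+T_{h_0}(\hat a)-T_{h_1}(\hat a).
$$

Either numerator is divided by $\hat p_1$, the mean gold label projected onto $[1/4,3/4]$.

**FPR and AUC.** Replacing $Y$ by $1-Y$ preserves the model and turns TPR into FPR, so every TPR result below also holds for FPR. The AUC estimator uses (2) with a Gaussian multiplier (Appendix C.5).

## 3 Theoretical Results

An estimator, possibly randomized, has *radius* $\varepsilon$ if its error is at most $\varepsilon$ with probability at least $0.95$ throughout $\mathcal P_s$. Let $\mathfrak R_s$ be the infimum of the attainable radii for $\tau$.

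### 3.1 TPR and FPR at a Fixed Threshold

**Theorem 1 (Minimax Rate).** *Under Assumption A.1, for all $s\in[0,1]$, $m\ge1$, and $2\le d\le n$,*

$$
\mathfrak R_s\asymp\frac1{\sqrt m}+\frac1{\sqrt n}+r_0^{1+s}
+\min\left\{r^{1+s},\ \sqrt{\frac{d\,r\,\ell}{m}}\right\}.
$$

*The estimator $\hat\theta_{\rm lin}/\hat p_1$ has radius $C(m^{-1/2}+n^{-1/2}+r^{1+s})$. When the second entry of the minimum is smaller, $\hat\theta_{\rm cal}/\hat p_1$ attains the rate.*

The third term persists even if $a$ is known. The last is the price of knowing neither $a$ nor $\beta$.

**Corollary 1 (Surrogate-Label Requirements).** *Let $2\le d\le n$.*

*(a) If $m\le n$, then*

$$
\mathfrak R_1\asymp\frac1{\sqrt m}+\frac{d}{n\log(e+m)} .
$$

*(b) Along sequences with $d\le m$, $\mathfrak R_0=O(m^{-1/2})$ if and only if*

$$
n\gtrsim m\sqrt d+\frac dL\min\{m,\ d^2\ell^2\}.
$$

By part (a), the requirement $n\gg d\sqrt m$ can be relaxed to $n\gtrsim d\sqrt m/\log m$ and no further. The obstruction does not come from poor estimates of the other nuisance functions. It is present with no shift, and the instances producing the second term have smooth $a$ with $\|a-1/2\|_\infty\le Cr$.

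**Theorem 2 (Polynomial-Time Estimators).** *Suppose Assumptions A.1 and A.2 hold and there is no shift. Let $d\to\infty$, with $d\le n$ and with $m,n$ polynomially bounded in $d$. Put $F=F(\lceil(d-1)/2\rceil)$. No polynomial-time estimator of $\tau$ has radius*

$$
o\big(\{d/(nF^2)\}^{(1+s)/2}\big).
$$

Subexponential hardness of learning with errors permits $F^2\asymp\log^{1+\epsilon}d$ for any $\epsilon>0$. The linear estimator is then optimal among polynomial-time estimators up to logarithms. The gap from Theorem 1 can be polynomial. For $s=0$, $m=n$, and $d=\sqrt n$, the minimax rate is $n^{-3/8}$, while the polynomial-time rate is $n^{-1/4}$ up to logarithms.

### 3.2 AUC

**Theorem 3 (Parametric Rate in Proportional Dimension).** *Under Assumption A.1 with $s=0$, if $d\le n/C$, some estimator of AUC has radius $C(m^{-1/2}+n^{-1/2})$.*

When $m=n$ and $d$ is a small fixed fraction of $n$, AUC is thus estimable at rate $n^{-1/2}$. The best rate for TPR is $1/\log n$, even with Lipschitz calibration.

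**Bandwidth Choice.** SLZ require a bandwidth wider than the score error. For large $L$, both of our bandwidths are narrower than that error, which is $\sqrt{d/n}$. The scale $h_1$ controls the variance of (2) at individual gold covariates. The finer scale $h_0$ becomes usable after integration against a fixed function, which is why $\hat a$ helps.

## 4 Discussion

The same score-error condition appears in the TPR and AUC theorems of SLZ, but its status differs. In the present model it is necessary up to one logarithm for TPR, and far from necessary for AUC.

The lower bounds extend to any larger model, including one with unknown density ratios or a nonparametric score. They hold for every target sample size. The upper bounds use the Gaussian target and known ratios, so they do not replace the general procedure of SLZ. Gaussian designs appear in their simulations, although their theory assumes compact support. We have not treated sparse coefficients, $d>n$, or ROC values at a fixed FPR, and we have not optimized constants.

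## References

Andrews, D. F., and Mallows, C. L. 1974. Scale mixtures of normal distributions. *JRSS B* 36.

Beskos, A.; Papaspiliopoulos, O.; Roberts, G. O.; and Fearnhead, P. 2006. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B* 68.

Brillinger, D. R. 1982. A generalized linear model with "Gaussian" regressor variables. *A Festschrift for Erich L. Lehmann*.

Bruna, J.; Regev, O.; Song, M. J.; and Tang, Y. 2021. Continuous LWE. *STOC*.

Cai, T. T., and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Chen, X., and Gao, W. Y. 2025. Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

Chen, X.; Liu, L.; and Mukherjee, R. 2024. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. Preprint.

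Diakonikolas, I.; Kane, D. M.; and Ren, L. 2023. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. arXiv:2302.06512.

Gordon, Y. 1985. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

Gupte, A.; Vafa, N.; and Vaikuntanathan, V. 2022. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*.

Hébert-Johnson, U.; Kim, M.; Reingold, O.; and Rothblum, G. 2018. Multicalibration. *ICML*.

Ingster, Y.; Tsybakov, A.; and Verzelen, N. 2010. Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Koltchinskii, V., and Zhilova, M. 2021. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. IHP Probab. Stat.* 57.

Kong, W., and Valiant, G. 2018. Estimating learnability in the sublinear data regime. *NeurIPS*.

Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *PTRF* 113.

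Park, S., and Lee, E. R. 2026. Single-fit inference for the realized prediction error of a logistic model with many predictors. arXiv:2611.25395.

Shi, L.; Liu, M.; and Zhou, D. 2026. Inferential evaluation of surrogate-derived models under covariate shift. arXiv:2608.15783.

Stefanski, L. A., and Carroll, R. J. 1990. Deconvoluting kernel density estimators. *Statistics* 21.

Zhou, F., and Li, P. 2019. A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. Preprint.

Zhou, F.; Li, P.; and Zhang, C.-H. 2021. High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.

## Appendix A. Formal Assumptions

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. For bounded $f$, let $\bar f(z)=\mathbb Ef(zu+\Xi)$, where $\Xi\sim N(0,I_d-uu^\top)$.

**Assumption A.1 (The Model $\mathcal P_s$).**

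(a) The samples are independent and each is i.i.d. The target covariate law is $\gamma$. For each source $g$, the ratio $w_g$ of target to source density is known and lies in $[1/B,B]$.

(b) The labels are binary, and $m_S^\star(x)=\Lambda(\beta\cdot x)$ with $1\le|\beta|\le2$. The link is known and is logistic or probit.

(c) The common gold regression $a:\mathbb R^d\to[0,1]$ is measurable, $p_1\in[1/4,3/4]$, and $|\bar a(z)-\bar a(z')|\le|z-z'|^s$ for $z\ne z'$.

**Assumption A.2 (Continuous LWE; used only in Theorem 2).** Let $F(p)\to\infty$. Draw $\mathsf s$ uniformly from the unit sphere of $\mathbb R^p$, and independent $y_i\sim N(0,I_p)$ and $e_i\sim N(0,1)$. No polynomial-time algorithm distinguishes, with constant advantage, polynomially many pairs

$$
(y_i,\varphi_i),\qquad \varphi_i=F(p)\,\mathsf s\cdot y_i+e_i \bmod 2\pi,
$$

from pairs in which the $\varphi_i$ are uniform and independent of the $y_i$. Time counts real arithmetic, elementary functions, and sampling.

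This problem is due to Bruna et al. (2021). Building on Gupte, Vafa, and Vaikuntanathan (2022), Diakonikolas, Kane, and Ren (2023, Proposition 2.4) derive its hardness from subexponential hardness of LWE (their Assumption 2.3). Setting their parameter $k=\log^\epsilon p$ gives $F\asymp(\log p)^{(1+\epsilon)/2}$.

## Appendix B. Additional Methodological Details

### B.1 Removing the Shifts

Retain each observation from source $g$ with probability $w_g(X)/B$. The retained observations have covariate law $\gamma$ and the same conditional label law. Conversely, retaining unshifted observations with probability $1/\{Bw_g(X)\}$ produces the source law. Both acceptance rates equal $1/B$.

Constant changes in $m$ and $n$ alter our rates only by constants, and the upper bounds are trivial when either size is bounded. Allowing probability $0.01$ for running out of observations, it suffices to prove the following without shift:

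- The lower bounds hold at confidence level $0.9$.
- The upper bounds hold at level $0.96$ for $d\le Cn$, given two gold blocks of size $m$, two surrogate blocks of size $n$, and a surrogate block of Poisson$(n)$ size.

### B.2 Estimating the Offset

Let $\tilde b,\tilde b'$ be the means of $W$ in the first two surrogate blocks. Then $\mathbb E|\tilde b-b|^2\le d/n$. Also, $\tilde b\cdot\tilde b'$ has mean $\kappa^2$ and variance at most $2/n+d/n^2\le C/n$. Project it onto $[\kappa_1^2,\kappa_2^2]\subset(0,1)$ to obtain $\hat\kappa^2$.

Since $\partial_\lambda\kappa_\lambda=2\mathbb E\{\Lambda'(\lambda Z)Z^2\}>0$, the offset $t_*$ is a Lipschitz function of $\kappa^2$. Let $t$ be its value at $\hat\kappa^2$. Then

$$
|t|\le C,\qquad \mathbb E(t-t_*)^2+\mathbb E(\hat\kappa-\kappa)^2\le C/n. \tag{4}
$$

### B.3 Constructing $\hat a$

Put $\eta=(dh_1\ell/m)^{1/2}$. We need $\hat a$ only when $\eta\le h_1$. Let

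$$
\mathcal B=\{b':\kappa_1\le|b'|\le1,\ |b'-\tilde b|\le C_2\sqrt{d/n}\},
$$

where $C_2$ ensures $\mathbb P(b\in\mathcal B)\ge0.99$. For $\vartheta=(b',v)$, define the signed slab

$$
D_\vartheta(x)=\mathbb I\{b'\cdot x<t+v\}-\mathbb I\{b'\cdot x<t\}.
$$

For $j\ge0$, put $\Theta_j=\mathcal B\times[-2^jh_1,2^jh_1]$. Let $I_j$ be the least integer with $2^{j-I_j}h_1\le\eta$, and let $\mathcal N_j$ be a maximal $2^{j-I_j}h_1$-separated subset of $\Theta_j$.

Fix a sequence of $[0,1]$-valued functions that is $L_1(\gamma)$-dense among all such functions. With $\mathbb P_m$ the empirical law of the second gold block, let $\hat a$ be the first member satisfying

$$
\Big|\int\hat aD_\vartheta\,d\gamma-\mathbb P_m(YD_\vartheta)\Big|\le2C_32^j\eta
\quad\text{for all }j\ge0,\ \vartheta\in\mathcal N_j .
$$

If none exists, set $\hat a=0$.

## Appendix C. Proofs

### C.1 Tools for the Upper Bound

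In this subsection, condition on the first two surrogate blocks. Put $z_0=t/\kappa$, which is bounded, and $\theta_0(f)=\int f\,\mathbb I\{b\cdot x\ge t\}\,d\gamma$.

**Lemma C.1 (Deconvolution).** *For $C_0$ sufficiently large, the following hold for every $h\ge h_0$.*

*(a) $\int\mathbb E\hat H_h^2\,d\gamma\le C+Ch\exp\{Cd/(nh^2)\}$.*

*(b) Let $|f|\le1$. Suppose that, for some number $|f_0|\le1$, the function $G(v)=\int_{z_0}^{z_0+v}\bar f\phi-f_0v$ satisfies*

$$
|G(v)|\le\Delta(1+|v|/h)^2\quad\text{for all }v. \tag{5}
$$

*Then $\mathbb E\{T_h(f)-\theta_0(f)\}^2\le C(1+h)^2(n^{-1}+\Delta^2)$.*

*Proof.* **Step 1: Bound the kernel derivatives.** For $k\ge1$, the Fourier transform of $K^{(k-1)}$ is $(i\omega)^{k-1}\psi(\omega)$. Four integrations by parts give $|K^{(k-1)}(v)|\le Ck^4(1+|v|)^{-4}$. Hence

$$
|H_h^{(k)}(\kappa v)|\le\frac{C^kh^{-k}}{(1+|v|/h)^4},\qquad
\int(1+|v|/h)^2|H_h^{(k)}(\kappa v)|\,dv\le C^kh^{1-k}. \tag{6}
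$$

By (3),

$$
\operatorname{Var}\hat H_h(x)\le(1+|u\cdot x-z_0|/h)^{-8}\exp\{C|x|^2/(nh^2)\}.
$$

For large $C_0$, the coefficient of $|x|^2$ is at most $1/4$. Integrating separately along $u$ and its orthogonal complement proves (a). These bounds also justify termwise integration of (3):

$$
\operatorname{Var}T_h(f)=\sum_{k\ge1}\frac1{n^kk!}
\Big\|\int f(x)H_h^{(k)}(b\cdot x-t)\,x^{\otimes k}\,d\gamma\Big\|^2. \tag{7}
$$

Tensor norms are Hilbert–Schmidt norms.

**Step 2: Bound the bias.** The function $H_h(\kappa v)-\mathbb I\{v\ge0\}$ is odd almost everywhere and decays rapidly, and $G(0)=0$. Integration by parts gives

$$
\mathbb ET_h(f)-\theta_0(f)=-\kappa\int G(v)H_h'(\kappa v)\,dv.
$$

By (5) and (6), this is at most $C\Delta$ in absolute value.

**Step 3: Bound the conditional tensor moments.** Let $P_k(z)=\mathbb E(zu+\Xi)^{\otimes k}$ and $Q_k=\phi P_k$. For an independent copy $\Xi'$, the variable $\Xi\cdot\Xi'$ has the law of $|\Xi|Z$, so its $L_k$ norm is at most $Ck\sqrt d$. Therefore

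$$
\|P_k(z)\|^2=\mathbb E(z^2+\Xi\cdot\Xi')^k\le(z^2+Ck\sqrt d)^k.
$$

Also $\|P_k'\|\le k\|P_{k-1}\|$ and $\sup_z|z|^je^{-z^2/2}\le j^{j/2}$. Uniformly in $z$, it follows that

$$
\|Q_k\|+\|Q_k'\|\le C^k(k\sqrt d)^{k/2},\qquad
k\phi\,\|P_{2k-2}\|^{1/2}\le C^k(k\sqrt d)^{(k-1)/2}. \tag{8}
$$

We split $f$ in (7) into $f-\bar f(u\cdot x)$ and $\bar f(u\cdot x)$, at the cost of a factor two.

**Step 4: Control the centered part.** Fix $z$ and put $X_z=zu+\Xi$. For a symmetric tensor $M$ of order $k$ and norm one, the Gaussian Poincaré inequality and Cauchy–Schwarz give

$$
\operatorname{Var}\langle M,X_z^{\otimes k}\rangle
\le k^2\,\mathbb E\big|M[X_z^{\otimes(k-1)}]\big|^2
\le k^2\|P_{2k-2}(z)\|.
$$

Since $\operatorname{Var}f(X_z)\le1$, duality yields

$$
\big\|\mathbb E[\{f(X_z)-\bar f(z)\}X_z^{\otimes k}]\big\|\le k\|P_{2k-2}(z)\|^{1/2}.
$$

By (6) and (8), the corresponding tensor in (7) has norm at most $C^k(k\sqrt d)^{(k-1)/2}h^{1-k}$. Because $k^k\le e^kk!$, the $k$th summand is at most $Cq^{k-1}/n$, where $q=C\sqrt d/(nh^2)$. Choose $C_0$ so that $q\le1/2$, here and in the next step. These summands total at most $C/n$.

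**Step 5: Control the averaged part.** The tensor to be bounded is

$$
M_k=\int\bar f(z_0+v)Q_k(z_0+v)H_h^{(k)}(\kappa v)\,dv.
$$

Since $Q_1(z)=z\phi(z)u$, we have $\|M_1\|\le C$.

For $k\ge2$, put $f_1=f_0/\phi(z_0)$ and $G_0(v)=\int_{z_0}^{z_0+v}\bar f-f_1v$. Then

$$
G_0(v)=\int_0^v\frac{G'(y)}{\phi(z_0+y)}\,dy
+f_0\int_0^v\Big\{\frac1{\phi(z_0+y)}-\frac1{\phi(z_0)}\Big\}dy .
$$

For $|v|\le1$, integration by parts bounds the first term by $C\Delta(1+|v|/h)^2$, and the second is at most $Cv^2$. For $|v|>1$, the definition gives $|G_0(v)|\le Cv^2$. Thus

$$
|G_0(v)|\le C(\Delta+h^2)(1+|v|/h)^2.
$$

Substitute $\bar f(z_0+v)=G_0'(v)+f_1$ in $M_k$. Integrate the first term by parts to remove the derivative from $G_0$. In the second, move one derivative from $H_h^{(k)}$ to $Q_k$. Equations (6) and (8) give

$$
\|M_k\|\le C^k(k\sqrt d)^{k/2}(1+h)(\Delta+h^2)h^{-k}.
$$

The terms with $k\ge2$ therefore contribute at most $C(1+h)^2(\Delta+h^2)^2q^2$ to (7). Finally, $h^4q^2\le Cd/n^2\le C/n$. Together with Steps 2 and 4, this proves (b). ∎

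**Lemma C.2 (Accuracy on Slabs).** *Suppose $\eta\le h_1$, $b\in\mathcal B$, and $C_3$ is large. With probability at least $0.99$,*

$$
\Big|\int_{z_0}^{z_0+v}(\bar{\hat a}-\bar a)\phi\Big|\le C\eta(1+|v|/h_1)\quad\text{for all }v.
$$

*Proof.* The Gaussian measure of the symmetric difference of two halfspaces is at most a constant times the distance between their parameters, provided the normal vectors have length at least $\kappa_1$. Thus

$$
\|D_{(b',v)}\|_{L_1(\gamma)}\le C|v|,\qquad
\|D_\vartheta-D_{\vartheta'}\|_{L_1(\gamma)}\le C|\vartheta-\vartheta'|. \tag{9}
$$

The set $\Theta_j$ has diameter at most $C\sqrt L\,2^jh_1$. A maximal $2^{j-i}h_1$-separated subset therefore has log-cardinality at most $Cd(\ell+i)$.

Chain through these nets for $i=0,\dots,I_j$, ending at $\mathcal N_j$. By (9), the level-$i$ increments of $YD_\vartheta$ are bounded by $2$ and have second moment at most $C2^{j-i}h_1$. At level zero, the same holds for the functions themselves. Bernstein's maximal inequality gives

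$$
\begin{aligned}
\mathbb E\max_{\vartheta\in\mathcal N_j}|(\mathbb P_m-\mathbb P)YD_\vartheta|
&\le C\sum_{i=0}^{I_j}\Big\{\sqrt{\frac{2^{j-i}h_1d(\ell+i)}m}+\frac{d(\ell+i)}m\Big\}\\
&\le C2^{j/2}\eta+C\frac{\eta^2}{h_1}(I_j+1)^2\le C2^{j/2}\eta .
\end{aligned}
$$

The last step uses $(I_j+1)^2\le C2^{I_j/2}\le C(2^jh_1/\eta)^{1/2}$ and $\eta\le h_1$.

By Markov's inequality and a union bound, the maxima are at most $C_32^j\eta$ for all $j$, with probability at least $0.99$. On this event, any function within $C_3\eta$ of $a$ in $L_1(\gamma)$ is feasible, so $\hat a$ satisfies its constraints. The triangle inequality and (9) give $|\int(\hat a-a)D_\vartheta\,d\gamma|\le C2^j\eta$ on all of $\Theta_j$. Take $\vartheta=(b,\kappa v)$ and the least admissible $j$. ∎

### C.2 Tools for the Lower Bound

Both links can be written as $\Lambda(v)=\mathbb E\Phi(Rv)$, with $R>0$ and $\mathbb ER^4<\infty$. For probit, $R=1$. For logistic, $1/(2R)$ has the Kolmogorov distribution (Andrews and Mallows 1974), which has all negative moments. We may therefore generate

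$$
S_j=\mathbb I\{V_j\ge0\},\qquad V_j=R_j\,\beta\cdot X_j+\epsilon_j,\qquad \epsilon_j\sim N(0,1).
$$

Revealing $(X_j,R_j,V_j)$ can only help the statistician. Let $A$ be the $n\times(d-1)$ matrix with rows $R_j(X_{j2},\dots,X_{jd})$.

**Lemma C.3 (Uncertainty Left by the Surrogate Sample).** *Let $p=\lceil(d-1)/2\rceil$ and $\sigma^2=c_0/n$, with $c_0$ small. Draw $\beta=(1,v)$ with $v\sim N(0,2\sigma^2I_{d-1})$. There is side information $\mathcal F$, independent of the gold sample given $\beta$, with these properties.*

*(a) Outside an event of probability at most $0.01$, $\mathcal F$ determines the surrogate sample.*

*(b) Given $\mathcal F$, $\beta\sim N(\mu,\sigma^2OO^\top)$, where $O$ has $p$ orthonormal columns orthogonal to the first coordinate axis.*

*(c) With probability at least $0.98$, $|\beta|\le2$ and $|\Phi(-t_c/|\beta|)-\pi_0|\le Cn^{-1/2}$, where $\pi_0=\Phi\{-t_c/(\mathbb E|\beta|^2)^{1/2}\}$.*

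*Proof.* Let $A_0$ consist of the $d-1-p$ rows of $A$ with the largest $R_j$, breaking ties by index. Let $A_1$ contain the remaining rows. Every row of $A_1$ has $R_j^2\le2\sum_iR_i^2/d$.

The Chevet–Gordon inequality (Gordon 1985) states that $\mathbb E\|DG\|_{\rm op}\le\|D\|_F+\sqrt k\|D\|_{\rm op}$ for fixed $D$ and a standard Gaussian matrix $G$ with $k$ columns. Applying it given the $R_j$ yields $\mathbb E\|A_1\|_{\rm op}\le C\sqrt n$. For small $c_0$, the event $2\sigma^2\|A_1\|_{\rm op}^2\le1$ thus has probability at least $0.99$.

Draw $\xi\sim N(0,2\sigma^2I_{d-1})$ independently. On that event, generate the noise in the rows of $A_1$ as $A_1\xi+\epsilon'$, with $\epsilon'\sim N(0,I-2\sigma^2A_1A_1^\top)$ independent of $(v,\xi)$. Off the event, set $\epsilon'=0$ and use fresh noise.

Let $\mathcal F$ consist of all $(X_j,R_j)$, the vectors $v+\xi$, $A_0v$, and $\epsilon'$, and the noise in the rows of $A_0$. On the event, these determine every $V_j$, proving (a).

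Given $v+\xi$, the vector $v$ is Gaussian with covariance $\sigma^2I$. Conditioning further on $A_0v$ restricts this covariance to $\ker A_0$, which has dimension $p$ almost surely. This proves (b).

Finally, $\mathbb E|v|^2\le2c_0$ and $\operatorname{Var}|v|^2\le Cd/n^2\le C/n$. Markov's and Chebyshev's inequalities give (c). ∎

**Lemma C.4 (Oscillating Gold Outcomes).** *Let $1\le|\beta|\le2$, and let $\nu$ be a probability measure on $[1,2]$. Put*

$$
g(y)=\int\sin(\omega y/\rho)\,\nu(d\omega),\qquad
a_\beta(x)=\tfrac12+\tfrac\alpha2\,g(\beta\cdot x-t_c).
$$

*If $0<\rho\le c_1$ and $0<\alpha\le\rho^s/2$, then $(\beta,a_\beta)\in\mathcal P_s$ and $\tau\ge\Phi(-t_c/|\beta|)+c_2\alpha\rho$.*

*Proof.* We have $a_\beta\in[1/4,3/4]$ and

$$
|a_\beta(x)-a_\beta(x')|\le2\alpha\min(1,|x-x'|/\rho)\le|x-x'|^s.
$$

This bound passes to the calibration curve.

Let $f$ be the Gaussian density of $\beta\cdot X-t_c$, for which $f(0)\ge1/C$. Two integrations by parts give

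$$
J_+:=\int_0^\infty gf\ge f(0)\rho/2-C\rho^2,\qquad
J:=\int_{\mathbb R}gf=O(\rho^2).
$$

With $\pi_\beta=\Phi(-t_c/|\beta|)$, we have $\tau-\pi_\beta=\alpha(J_+-\pi_\beta J)/(1+\alpha J)$. The claim follows for small $c_1$. ∎

### C.3 Proof of Theorem 1 and Corollary 1

**Step 1: Analyze the linear estimator.** By (4), replacing $\theta$ by $\theta_0(a)$ costs $Cn^{-1/2}$ in root mean square. Estimating $p_1$ costs $Cm^{-1/2}$.

The function $\bar a\phi$ is $s$-Hölder. Hence $a$ satisfies (5) at every bandwidth $h$, with $f_0=(\bar a\phi)(z_0)$ and $\Delta=Ch^{1+s}$.

Since $L\le2\sqrt d$, we can choose $C_1$ so that $h_1\ge h_0$ and the exponential in Lemma C.1(a) is at most $e^{L/4}$. Note that $h_1\le C$. Given the surrogate data, $\hat\theta_{\rm lin}$ has mean $T_{h_1}(a)$. Therefore

$$
\mathbb E\{\hat\theta_{\rm lin}-T_{h_1}(a)\}^2
\le C\,\frac{1+h_1e^{L/4}}m
\le C\{m^{-1}+\min(h_1^4,\eta^2)\}. \tag{10}
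$$

Here we used $e^{L/4}\le C\min(m^{1/4},d)$ and Young's inequality $h_1m^{-3/4}\le h_1^4+m^{-1}$. Lemma C.1(b) and Chebyshev's inequality give the stated radius for the linear estimator.

**Step 2: Analyze the calibrated estimator.** Suppose the second entry of the minimum is smaller. Then $d\ell/m\le Cr$, so $\eta\le h_1$ for large $C_1$. By linearity,

$$
\begin{aligned}
\hat\theta_{\rm cal}-\theta_0(a)
={}&\{\hat\theta_{\rm lin}-T_{h_1}(a)\}
+\{T_{h_1}(a-\hat a)-\theta_0(a-\hat a)\}\\
&+\{T_{h_0}(\hat a)-\theta_0(\hat a)\}.
\end{aligned}
$$

The first term is controlled by (10). The function $\hat a$ is independent of $\mathcal E$, so we may condition on it.

With probability at least $0.98$, the conclusion of Lemma C.2 holds. Then $a-\hat a$ satisfies (5) with $f_0=0$ and $\Delta=C\eta$, at both $h_1$ and $h_0$. Consequently, $\hat a$ satisfies (5) at $h_0$ with $\Delta=C(\eta+h_0^{1+s})$. Lemma C.1(b) and Chebyshev's inequality give radius

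$$
C(m^{-1/2}+n^{-1/2}+h_0^{1+s}+\eta).
$$

This completes the upper bound.

**Step 3: Establish the parametric lower bounds.** We use the following testing principle. Suppose two priors each place mass at least $0.9$ on members of $\mathcal P_s$, and the values of $\tau$ on these two sets are $\delta$ apart. Suppose also that the marginal data laws have total variation distance at most $1/2$. Then no estimator has error at most $\delta/3$ with probability $0.9$ throughout $\mathcal P_s$. Such an estimator would give a test whose errors sum to at most $0.4$.

Let $\mathbf e=(1,0,\dots,0)$. Fix $\beta=\mathbf e$ and compare $a=1/2$ with $a=1/2+\epsilon\tanh x_1$, where $\epsilon\le1/4$. The Kullback–Leibler divergence is at most $Cm\epsilon^2$. The TPRs differ by $2\epsilon\int_{t_c}^\infty\tanh(z)\phi(z)\,dz$, and this integral is positive. Hence $\mathfrak R_s\gtrsim m^{-1/2}$.

Next fix $a=(1+\sin x_2)/2$ and compare $\mathbf e$ with $\beta=(\cos\epsilon,\sin\epsilon,0,\dots,0)$. The divergence is at most $n\epsilon^2\mathbb ER^2/2$, and

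$$
\tau=\Phi(-t_c)+e^{-\cos^2(\epsilon)/2}\int_{t_c}^\infty\sin(z\sin\epsilon)\phi(z)\,dz.
$$

The derivative at zero is $e^{-1/2}\phi(t_c)>0$, so $\mathfrak R_s\gtrsim n^{-1/2}$. From now on, a separation of $\delta-Cn^{-1/2}$ therefore suffices to prove $\mathfrak R_s\gtrsim\delta$.

**Step 4: Establish the term $r_0^{1+s}$.** Let $\rho=c_3r_0$ with $c_3\le1$ small, and fix

$$
a(x)=\tfrac12+\tfrac14\rho^s\tanh\{(x_1-t_c)/\rho\}.
$$

This function is $s$-Hölder with constant one and takes values in $[1/4,3/4]$. Compare $\mathbf e$ with $\beta=(1,v)$, where $v$ is uniform on $\{\pm\epsilon\}^{d-1}$ and $\epsilon^2=\rho^2/(d-1)$.

Wherever the two decision rules disagree, their difference has the sign of $x_1-t_c$. They disagree on the event

$$
\{\rho\le X_1-t_c\le2\rho,\ (\beta-\mathbf e)\cdot X<-2\rho\},
$$

which has probability at least $\rho/C$. Their acceptance probabilities differ by at most $C\rho^2$. The denominators agree, so the TPR separation is at least $\rho^{1+s}/C-C\rho^2$. Moreover, $\rho^2\le n^{-1/2}$.

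Condition on all $(X_j,R_j)$ and put $M=A^\top A$. Comparing Rademacher and Gaussian moment generating functions twice gives

$$
1+\chi^2=\mathbb Ee^{v^\top Mv'}\le\det(I-\epsilon^4M^2)^{-1/2}
\le(1-\epsilon^4\|M\|_F^2)^{-1/2}
$$

whenever $\epsilon^4\|M\|_F^2<1$. Here $v'$ is an independent copy of $v$. Since $\mathbb E\|M\|_F^2\le C(n^2d+nd^2)$, we have $\mathbb E\epsilon^4\|M\|_F^2\le Cc_3^4$. For small $c_3$, Markov's inequality makes the total variation distance at most $1/2$. Thus $\mathfrak R_s\gtrsim r_0^{1+s}$.

**Step 5: Hide an oscillation in the posterior.** Under both priors, draw $\beta$ as in Lemma C.3. Under the first, take $a=1/2$. Under the second, take $a_\beta$ from Lemma C.4 with $\nu$ uniform on $[1,2]$. For a large constant $C_4$, set

$$
\lambda=C_4L,\qquad \rho^2=\frac{p\sigma^2}{\lambda},\qquad
\alpha^2=\min\Big\{\frac{\rho^{2s}}4,\ \frac{p\log\lambda}{24m\rho}\Big\}.
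$$

Then $\rho\asymp r$ and $\rho\le c_1$. By Lemmas C.3(c) and C.4, the separation is at least $c_2\alpha\rho-Cn^{-1/2}$, and

$$
\alpha\rho\asymp\min\{r^{1+s},(dr\ell/m)^{1/2}\}.
$$

It remains to bound the total variation distance.

The law of $\mathcal F$ is the same under both priors. Given $\mathcal F$, the chi-square divergence between the gold samples satisfies

$$
1+\chi^2=\mathbb E(1+\alpha^2\Gamma)^m,\qquad
\Gamma=\int g(\beta\cdot x-t_c)\,g(\beta'\cdot x-t_c)\,d\gamma,
$$

where $\beta,\beta'$ are independent posterior draws. Both have first coordinate one. The product formula for sines therefore gives

$$
|\Gamma|\le\frac12\sum_\pm\int_1^2\!\!\int_1^2
\exp\Big\{-\frac{(\omega-\omega')^2+|O^\top(\omega\beta\pm\omega'\beta')|^2}{2\rho^2}\Big\}\,d\omega\,d\omega' .
$$

The vector $O^\top(\omega\beta\pm\omega'\beta')$ is Gaussian with covariance $(\omega^2+\omega'^2)\sigma^2I_p\succeq2\sigma^2I_p$. Whatever its mean,

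$$
\mathbb E\exp\{-k|O^\top(\omega\beta\pm\omega'\beta')|^2/(2\rho^2)\}\le(1+2k\sigma^2/\rho^2)^{-p/2}.
$$

The remaining factor integrates to at most $3\rho$. By Minkowski's inequality,

$$
\mathbb E|\Gamma|^k\le(3\rho)^k(1+2k\lambda/p)^{-p/2}=(3\rho)^k\,\mathbb Ee^{-k\lambda U},
$$

where $pU$ is chi-square with $p$ degrees of freedom. Put $N=3m\alpha^2\rho$. Summing with $\binom mk\le m^k/k!$ gives

$$
1+\chi^2\le\mathbb E\exp(Ne^{-\lambda U}). \tag{11}
$$

**Step 6: Evaluate the second moment.** Our choices ensure $N\le(p/8)\log\lambda$ and $N\le m$. In particular, $N\le e^L\log\lambda$. Chernoff's bound gives $\mathbb P(U\le x)\le(ex)^{p/2}$ for $x\le1$. Split (11) into three regions.

- On $U\le\lambda^{-1/2}$, the contribution is at most $e^N(e\lambda^{-1/2})^{p/2}\le(e\lambda^{-1/4})^{p/2}$.
- On $\lambda^{-1/2}<U\le1/200$, the exponent is at most $Ne^{-\sqrt\lambda}\le p/2$. The contribution is at most $(e^2/200)^{p/2}\le1/5$.
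- On $U>1/200$, the contribution is at most $\exp(e^{L-\lambda/200}\log\lambda)$.

As $C_4\to\infty$, the first bound tends to zero and the third to one, uniformly in $p\ge1$ and $L\ge1$. Hence $\chi^2\le1/2$ for large $C_4$. By Lemma C.3(a), the data laws have total variation distance at most $0.01+\tfrac12\sqrt{1/2}<1/2$. This proves Theorem 1.

**Step 7: Deduce the corollary.** For (a), $r_0^2\le n^{-1/2}\le m^{-1/2}$. Also $dr\ell/m\ge r^3\ge r^4$, so the minimum equals $r^2=d/(nL)$. If $d\ge\sqrt m$, then $L\asymp\log(e+m)$. Otherwise $d/n\le m^{-1/2}$, and both expressions have order $m^{-1/2}$.

For (b), $r_0\lesssim m^{-1/2}$ is equivalent to $n\gtrsim m\sqrt d$. The minimum is $O(m^{-1/2})$ exactly when $n\gtrsim\min(md/L,\ d^3\ell^2/L)$. ∎

### C.4 Proof of Theorem 2

Put $\delta=\{d/(nF^2)\}^{(1+s)/2}$, and suppose a polynomial-time estimator has radius $o(\delta)$. Theorem 1 forces $n^{-1/2}=o(\delta)$. We construct a distinguisher from $m$ pairs $(y_i,\varphi_i)$ in dimension $p$. In the uniform case, let $\mathsf s$ be an independent dummy direction.

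**Step 1: Simulate the surrogate sample.** Run the construction in Lemma C.3, retaining $\mathcal F$, $\mu$, $O$, and the surrogate sample determined by $\mathcal F$. This takes polynomial time. Put $\sigma_1=\sigma/100$ and $\sigma_2^2=\sigma^2-\sigma_1^2$. Draw $\zeta\sim N(0,I_p)$ and define

$$
\mu'=\mu+\sigma_2O\zeta,\qquad \beta=\mu'+\sigma_1\sqrt p\,O\mathsf s .
$$

The reduction knows $\mu'$ but not $\beta$.

Replacing $\sqrt p$ by $|\zeta'|$, for an independent copy $\zeta'$, would give $\beta$ exactly its posterior law. Conditional on $(\mathcal F,\mathsf s,\zeta')$, the two versions are Gaussian shifts of one another. Their total variation distance is therefore at most

$$
\frac{\sigma_1\,\mathbb E\big||\zeta'|-\sqrt p\big|}{\sqrt{2\pi}\,\sigma_2}\le0.01 .
$$

Thus $\beta$ and the simulated sample are jointly within $0.02$ of their law under the prior of Lemma C.3.

**Step 2: Simulate the gold sample.** Put $\rho=\sigma_1\sqrt p/F$, which tends to zero. Set $X_i=Oy_i+(I-OO^\top)X_i'$ with fresh $X_i'\sim\gamma$. Draw $Y_i$ with success probability

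$$
\tfrac12+\tfrac14\rho^s\sin\{\varphi_i+(\mu'\cdot X_i-t_c)/\rho\}.
$$

Given $(\mathcal F,\zeta,\mathsf s)$, these pairs are i.i.d. with covariate law $\gamma$. In the uniform case, their regression is $1/2$. In the planted case, averaging over $e_i$ gives the regression $a_\beta$ of Lemma C.4, with $\nu$ the point mass at one and $\alpha=e^{-1/2}\rho^s/2$.

**Step 3: Distinguish.** We have $\alpha\rho\asymp\delta$. Run the estimator and report "planted" if it exceeds $\pi_0+c_2\alpha\rho/2$. By Lemmas C.3(c) and C.4, each error probability is eventually at most $0.05+0.02+0.02$. This contradicts Assumption A.2. ∎

### C.5 Proof of Theorem 3

Symmetry gives $\iint a(x)a(x')\mathbb I\{u\cdot x>u\cdot x'\}\,d\gamma\,d\gamma=p_1^2/2$. Hence

$$
\mathrm{AUC}=\frac{\int a(x)\Phi(u\cdot x)\,d\gamma-p_1^2/2}{p_1(1-p_1)},
$$

and it suffices to estimate the integral.

Assume $d\le\kappa_1^2n/4$ and put $\mathcal X=\{x:|x|^2\le\kappa_1^2n/2\}$. Chebyshev's inequality gives $\gamma(\mathcal X^c)\le C/n$. For $x\in\mathcal X$, define $\tilde H(x)$ by (2), with $t=0$ and with $e^{-\hat\kappa^2\omega^2/2}$ in place of $\psi(h\omega)$. Set $\tilde H=0$ elsewhere. The estimator is $m^{-1}\sum_iY_i\tilde H(X_i)$.

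Condition on $\hat\kappa$ and write $\mathcal E^\circ=\mathcal E-\mathbb E\mathcal E$. By (1), for $x\in\mathcal X$,

$$
\mathbb E|\mathcal E^\circ(\omega x)|^2=e^{\omega^2|x|^2/n}-1\le\omega^2e^{\kappa_1^2\omega^2/2}.
$$

Using $|e^y-1-y|\le y^2e^{|y|}/2$ and $\iint(x\cdot x')^2\,d\gamma\,d\gamma=d$, we also obtain

$$
\mathbb E\Big|\int_{\mathcal X}a(x)\,\mathcal E^\circ(\omega x)\,d\gamma\Big|^2
\le\frac{\omega^2}n\Big|\int_{\mathcal X}a(x)\,e^{i\omega b\cdot x}x\,d\gamma\Big|^2
+\frac{\omega^4d}{2n^2}e^{\kappa_1^2\omega^2/2}.
$$

The vector integral has norm at most one, by Bessel's inequality.

Because $\hat\kappa\ge\kappa_1$, these bounds justify taking expectations inside the frequency integral. Thus $\mathbb E\tilde H(x)=\Phi(b\cdot x/\hat\kappa)$ on $\mathcal X$. Minkowski's inequality gives

$$
\sup_x\mathbb E\tilde H(x)^2\le C,\qquad \operatorname{Var}\int a\tilde H\,d\gamma\le C/n.
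$$

The estimator therefore has conditional variance at most $C(m^{-1}+n^{-1})$ and conditional bias at most $C|\hat\kappa-\kappa|+C/n$. Equation (4) and Chebyshev's inequality complete the proof. ∎
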